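# When must clusters be connected? A critical exponent for fixed-time cluster synchronization of undirected pinned networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear coupling, nodes with no edges between them can form a cluster because other clusters drive them in the same way. This paper asks whether such clusters can synchronize in fixed time under the signed-power pinning protocol of Liu and Chen, with exponents $0<p<1<q$. The network is undirected with nonnegative weights, and both powers use the same weights. The node dynamics is analytic and QUAD, and each off-diagonal entry of its Jacobian is identically zero or nowhere zero. Suppose the target is driven in a fixed direction by a periodic analytic input that has zeros, all of them simple. We prove that suitable gains synchronize a maximal equitable partition in fixed time if and only if $p\le 1/2$ or every cluster is connected. For $p\le1/2$, one pinned node serves all clusters. For $p>1/2$ and a disconnected cluster, almost no solution synchronizes in finite time, whatever the gains. If the largest multiplicity of a zero is $\nu$, the critical exponent is $\nu/(\nu+1)$. Without input and for $p>1/2$, almost every solution brings all nodes to the target at the same instant, and we determine which pairs of nodes can merge earlier on a set of positive measure. An example shows that this description of pairs fails for every $p\le1/2$.

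## I. Introduction

A network of identical systems pinned to a target $x_0=s(t)$ can be written as

$$\dot x_i=f(x_i)+\sum_{j=0}^N a_{ij}\,\phi(x_j-x_i),\qquad i=1,\dots,N,\tag{1}$$

where $x_i\in\mathbb R^n$ and $a_{i0}$ is the pinning weight of node $i$. For linear $\phi$, one pinned node and strong coupling give exponential synchronization [2]. Cluster synchronization requires agreement only inside prescribed groups of nodes.

*(Exponential vs fixed-time)* Exact agreement after a finite time calls for non-Lipschitz coupling [3], [4]. A superlinear term makes that time bounded over all initial states [5], [6]. This leads to

$$\phi(v)=\alpha\,\mathrm{sig}^p(v)+\beta\,\mathrm{sig}^q(v),\qquad \alpha,\beta>0,\quad 0<p<1<q,\tag{2}$$

where $\mathrm{sig}^r(v)=\mathrm{sign}(v)|v|^r$ acts on each coordinate. Liu and Chen [1] used these powers to obtain fixed-time cluster synchronization when every cluster is connected and contains a pinned node. Later work covers unpinned networks [7], delays [8] and simpler controllers [9]. The results of this type that we know need either connected clusters or controllers in every cluster. For all-to-all Kuramoto networks with Hölder coupling, Park, Poyato and Soler [10] proved that two colliding oscillators stick together exactly when their frequencies agree. The question of connectivity does not arise on a complete graph.

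*(Self-organized vs driven clusters)* Linear theory does not need connected clusters. Lu, Liu and Chen [11] distinguish self-organized clusters from driven ones, which are held together by common input from other clusters. Symmetries [12] and external equitable partitions [13] describe the admissible partitions. Remark 6 of [1] mentions this cooperative setting but does not pursue it.

**Can a driven cluster synchronize exactly, in fixed time, under the coupling (2)? This question does not appear to have been studied. The answer depends on $p$.**

We allow an input in the target equation,

$$\dot s=f(s)+\mu(t),\tag{3}$$

which the nodes do not know. With $\mu=0$ and one pinned node, (1) is the protocol of [1, Sec. III-B] with $A=B$, $\epsilon_1=\alpha a_{10}$ and $\epsilon_2=\beta a_{10}$.

For $p\le1/2$ and large gains, a simple zero of $\mu$ forces all solutions through one point, after which every equitable partition is synchronized (Theorem 1). For almost all inter-cluster weights and large $\alpha$, different clusters then separate again (Theorem 2).

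The main result is the converse (Theorem 3). Take $p>1/2$, under the analyticity and nondegeneracy hypotheses of Assumption 1 with $\nu=1$. Then almost every solution merges nodes only along equitable partitions with *connected* cells. This holds for every connected undirected weighted graph and all gains. The main simulation of [1] uses $p=0.5$, which is exactly the critical value.

Section II gives definitions and lemmas, and Section III proves the main results. Section IV works out two examples, and Section V concludes.

## II. Preliminaries

**Lemma 1** (see [5], [6]). Let $V\ge0$ be continuous and satisfy $\dot V\le-aV^p-bV^q$ wherever $V>0$, with $a,b>0$. Then $V(t)=0$ for $t\ge\frac1{a(1-p)}+\frac1{b(q-1)}$.

Throughout, $a_{ij}=a_{ji}\ge0$ for $i,j\ge1$, and the graph on $\{1,\dots,N\}$ is connected. The weights $a_{i0}\ge0$ are not all zero. We put $a_{0j}=a_{jj}=0$ and count $\{i,0\}$ as an edge when $a_{i0}>0$. The functions $f$ and $\mu$ are continuous, and $f$ satisfies the QUAD condition

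$$(x-y)^T(f(x)-f(y))\le\delta\|x-y\|^2,\qquad\delta\ge0 .$$

Let $u_i=x_i-s$, so that $u_0=0$, and let $u=(u_1,\dots,u_N)\in\mathbb R^{nN}$. A *link* is a triple $e=(i,j,l)$ with $i>j\ge0$, $a_{ij}>0$ and $1\le l\le n$. Write $a_e=a_{ij}$ and $u_e=u_i^l-u_j^l=b_e^Tu$. The error equation is

$$\dot u=X(t,u):=F(t,u)-\mathbf 1\otimes\mu(t)-\sum_e a_e\phi(u_e)b_e,\tag{4}$$

where $F_i=f(s+u_i)-f(s)$. For all $u,v$,

$$(u-v)^T\big(X(t,u)-X(t,v)\big)\le\delta\|u-v\|^2-\sum_e a_e(u_e-v_e)\big(\phi(u_e)-\phi(v_e)\big).\tag{5}$$

Each term of the sum is nonnegative. Hence solutions exist for all forward time, are forward unique, and depend continuously on the initial state. By uniqueness, a subspace that every $X(t,\cdot)$ maps into itself is forward invariant.

**Definition 1** (cf. [11], [13]). Put $a_{iD}=\sum_{j\in D}a_{ij}$. A partition of $\{0,\dots,N\}$ is

- *equitable* if $a_{iD}=a_{jD}$ whenever $i,j$ share a cell and $D$ is another cell;
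- *connected* if every cell induces a connected subgraph;
- a *cluster partition* if it is equitable and $\{0\}$ is a cell. The other cells are its *clusters*.

A cluster partition is *maximal* if no other cluster partition is coarser.

For a cluster partition $\mathcal P$, let $S_{\mathcal P}$ be the subspace on which $u_i=u_j$ inside each cluster. Equitability gives $X(t,S_{\mathcal P})\subseteq S_{\mathcal P}$, so $S_{\mathcal P}$ is forward invariant.

**Definition 2.** $\mathcal P$ *synchronizes in fixed time* if there is $T$ such that every solution lies in $S_{\mathcal P}$ for $t\ge T$.

Unlike [1], we prescribe no separate target for each cluster. Connected clusters are handled by the usual Lyapunov argument (cf. [1], [7]).

**Lemma 2.** Let $\mathcal P$ be a connected cluster partition, and let $W$ be the distance from $u$ to $S_{\mathcal P}$. There are $\kappa_p,\kappa_q>0$, independent of $\alpha,\beta$, such that wherever $W>0$,

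$$\dot W\le\delta W-\alpha\kappa_pW^p-\beta\kappa_qW^q .$$

In particular, $\mathcal P$ synchronizes in fixed time if $\alpha\kappa_p>\delta$ and $\beta\kappa_q>\delta$.

*Proof.* Write $u=z+y$ with $z\in S_{\mathcal P}$ and $y\perp S_{\mathcal P}$. Then $W\dot W=y^T(X(t,u)-X(t,z))$. Apply (5) and keep only the links inside clusters, on which $z_e=0$. By connectivity and compactness, $\sum a_e|y_e|^{1+r}\ge\kappa_r\|y\|^{1+r}$ over these links, for some $\kappa_r>0$. The last statement follows from $W\le W^p+W^q$ and Lemma 1. ∎

The converse results use the following hypothesis, in which $\nu\ge1$ is an integer.

**Assumption 1.** The functions $f$ and $\mu$ are real analytic. For $k\ne l$, the derivative $\partial_kf^l$ is identically zero or nowhere zero. Each $\mu^l$ is identically zero or has only zeros of multiplicity at most $\nu$.

The condition on $\partial_kf^l$ is empty for $n=1$. It also holds for affine systems, FitzHugh–Nagumo neurons and Hopfield networks with $\tanh$ activation.

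Different coordinates may merge at different times, so we need one partition for each. A *pattern* is a tuple $\sigma=(\sigma^1,\dots,\sigma^n)$ of connected partitions of $\{0,\dots,N\}$. A link $(i,j,l)$ is *internal* if $i,j$ share a cell of $\sigma^l$, and *external* otherwise.

Let $S_\sigma$ be the subspace where all internal links vanish. Let $S_\sigma^\circ$ be its open subset where no external link vanishes. For $z\in S_\sigma$, denote by $z_C^l$ the common value of $z_i^l$ on a cell $C$ of $\sigma^l$.

**Definition 3.** An internal link $e=(i,j,l)$ in the cell $C$ is *balanced for $\sigma$* if

- (a) $i,j$ share a cell of $\sigma^k$ whenever $\partial_kf^l\not\equiv0$;
- (b) $a_{iD}=a_{jD}$ for every cell $D\ne C$ of $\sigma^l$;
- (c) $j\ne0$ or $\mu^l\equiv0$.

The pattern is *balanced* if all its internal links are.

**Lemma 3.** Let Assumption 1 hold, let $e=(i,j,l)$ be internal to $\sigma$, and consider $X_e(t,z)=b_e^TX(t,z)$ for $z\in S_\sigma$. This function is analytic on $(0,\infty)\times S_\sigma^\circ$.

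1. If $e$ is balanced, then $X_e\equiv0$.
2. If (a) or (b) fails, then $\nabla_zX_e\ne0$ everywhere on $(0,\infty)\times S_\sigma^\circ$.
3. If only (c) fails, then $X_e=-\mu^l(t)$.

In particular, $S_\sigma$ is forward invariant when $\sigma$ is balanced.

*Proof.* On $S_\sigma$,

$$X_e=\big[f^l(s+z_i)-f^l(s+z_j)\big]+\sum_{D\ne C}(a_{iD}-a_{jD})\,\phi(z_D^l-z_C^l)-\mathbb 1_{\{j=0\}}\,\mu^l(t).\tag{6}$$

If $a_{iD}\ne a_{jD}$, then $D$ is adjacent to $C$, so $z_D^l\ne z_C^l$ on $S_\sigma^\circ$. This gives analyticity.

Suppose (a) fails for the index $k$. Then $k\neq l$, and $i,j$ lie in two cells of $\sigma^k$, at least one of which does not contain $0$. The derivative of (6) with respect to the value on that cell is $\pm\partial_kf^l\ne0$.

If (a) holds, the bracket vanishes. The differences $z_D^l-z_C^l$, $D\ne C$, are independent linear coordinates, and $\phi'>0$ away from zero. The remaining statements follow. ∎

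The flow of (4) can collapse open sets, so a set of small dimension is not automatically avoided by almost all solutions. The next lemma says when it is.

Fix $R>0$ and use the convention $0^{p-1}=\infty$. For real $a\neq 0$ and $b$,

$$|\mathrm{sig}^pa-\mathrm{sig}^pb|\le2|a|^{p-1}|a-b| .$$

Indeed, scale to $a=1$. For $b\ge0$ use concavity, and for $b<0$ use $1+|b|^p\le2(1+|b|)$.

Let $X^{\rm ext}$ be the field (4) with the internal links of $\sigma$ omitted. Under Assumption 1, the inequality gives a constant $K_R$ such that, for $t\le R$ and $\|u\|,\|v\|\le R$,

$$\|X^{\rm ext}(t,u)-X^{\rm ext}(t,v)\|\le\ell_\sigma(u)\|u-v\|,\qquad \ell_\sigma(u)=K_R\Big(1+\sum_{e\ \rm external}|u_e|^{p-1}\Big).\tag{7}$$

An interval in $[0,R]$ is *$\sigma$-short* for a solution $u$ if $\|u\|\le R$ on it and the integral of $\ell_\sigma(u(t))$ over it is at most $\log\frac32$. A subset of $\mathbb R\times S_\sigma$ is *thin* if its Hausdorff measure in dimension $\dim S_\sigma$ is zero. "Null in $S$" refers to Lebesgue measure on the subspace $S$. In dimension zero, only the empty set is null or thin.

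**Lemma 4.** Let Assumption 1 hold. Fix $t_0\ge 0$, a subspace $S\supseteq S_\sigma$ and a thin set $Z\subset\mathbb R\times S_\sigma$. Let $E$ be the set of states $u(t_0)\in S$ whose solution has a $\sigma$-short interval $[t_0,t_1]$ with $(t_1,u(t_1))\in Z$. Then $E$ is null in $S$.

*Proof.* Enlarge $Z$ to a thin Borel set. Then $E$ is a projection of a Borel set, hence Lebesgue measurable.

Take two solutions $u,v$ starting in $E$, with hitting times $t_u\le t_v$. Put $w=u-v$ and suppose $w(t_0)\in S_\sigma$. Let $\Pi$ be the orthogonal projection onto $S_\sigma$. Internal links contribute nonpositive terms to $w^T\dot w$. They contribute nothing to $\Pi\dot w$, because $\Pi b_e=0$. By (7), almost everywhere on $[t_0,t_u]$,

$$w^T\dot w\le\ell_\sigma(u)\|w\|^2,\qquad\|\Pi\dot w\|\le\ell_\sigma(u)\|w\| .$$

Gronwall's inequality gives

$$\|\Pi w(t_u)-w(t_0)\|\le\big(e^{\int\ell_\sigma}-1\big)\|w(t_0)\|\le\tfrac12\|w(t_0)\| .$$

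Therefore

$$\tfrac12\|u(t_0)-v(t_0)\|\le\|w(t_u)\|\le\|u(t_u)-v(t_v)\|+K|t_u-t_v|,$$

where $K$ bounds $\|X\|$ for $t\le R$, $\|u\|\le R$. So the intersection of $E$ with any translate of $S_\sigma$ is a Lipschitz image of a subset of $Z$, and is null in that translate. Fubini's theorem completes the proof. ∎

## III. Main results

### A. Cluster synchronization for $p\le\nu/(\nu+1)$

This subsection does not use Assumption 1. Define

$$\lambda_r=\min_{\|u\|=1}\sum_ea_e|u_e|^{1+r}>0,\qquad\bar\alpha=\alpha\lambda_p-\delta,\qquad\bar\beta=\beta\lambda_q-\delta .$$

**Theorem 1.** Let $p\le\nu/(\nu+1)$, and suppose $\sqrt N\|\mu(t)\|\le M(T-t)^\nu$ on $[0,T]$, with $M,T>0$. Assume $\bar\beta>0$ and

$$\bar\alpha\ge2M^{1-p}(\nu/p)^p\,T^{\nu-p(\nu+1)},\qquad\frac2{\bar\alpha(1-p)}+\frac1{\bar\beta(q-1)}\le T.\tag{8}$$

Then every solution satisfies $u(T)=0$. Consequently every cluster partition, connected or not, synchronizes in fixed time $T$, whatever the input does after $T$.

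*Proof.* Let $V=\|u\|$. By (5) with $v=0$ and $V\le V^p+V^q$, wherever $V>0$,

$$\dot V\le-\bar\alpha V^p-\bar\beta V^q+\sqrt N\|\mu\|.\tag{9}$$

Put $\rho(t)=(2M(T-t)^\nu/\bar\alpha)^{1/p}$. Since $\nu/p-1\ge\nu$, the first condition in (8) gives

$$\dot\rho\ge-M(T-t)^\nu=-\tfrac{\bar\alpha}2\rho^p .$$

Wherever $V>\rho$, we thus have

$$\dot V\le-\tfrac{\bar\alpha}2V^p-\bar\beta V^q<\dot\rho .$$

Suppose $V(T)>0=\rho(T)$. The function $V-\rho$ decreases wherever it is positive, so it is positive on all of $[0,T]$. Lemma 1 and the second condition in (8) then give $V(T)=0$, a contradiction. Finally, each $S_{\mathcal P}$ contains $0$ and is forward invariant. ∎

**Remark 1.** For $\nu=1$ and $p=1/2$, the first condition in (8) is $\bar\alpha^2\ge8M$. The same discriminant appears in the analysis of the super-twisting algorithm [14].

All clusters meet at the instant $T$. The next theorem shows that they typically part again, so the outcome is not complete synchronization.

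Let $\mathcal P$ be a cluster partition. For each pair of adjacent cells $C,D$, multiply the weights between them by a factor $c_{CD}=c_{DC}>0$. Then $\mathcal P$ remains a cluster partition.

**Theorem 2.** Fix $p$. For almost every choice of the factors $c_{CD}$, the following hold.

1. $\mathcal P$ is maximal.
2. Let $p\le\nu/(\nu+1)$, let $f$ be locally Lipschitz, and let $\mu(T+t)=\mu_1t^\nu+o(t^\nu)$ as $t\downarrow0$, with $\mu_1\ne0$. If $\alpha$ is large enough, the solution with $u(T)=0$ takes different values on different cells throughout some interval $(T,T+\eta)$.

*Proof.* With the rescaled weights, consider

$$\sum_ja_{ij}\,\mathrm{sig}^p(\psi_i-\psi_j)=1\quad(1\le i\le N),\qquad\psi_0=0.\tag{10}$$

Its unique solution minimizes the strictly convex, coercive function

$$\frac1{1+p}\sum_{i>j}a_{ij}|\psi_i-\psi_j|^{1+p}-\sum_i\psi_i .$$

Minimize this function over vectors that are constant on the cells of any given cluster partition. By equitability, the gradient at the minimizer is again such a vector, so it vanishes. Hence $\psi$ is constant on the cells of every cluster partition.

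We claim that $\psi$ separates the cells of $\mathcal P$ for almost all factors. Let $m$ be the number of clusters. Join two adjacent cells when their values of $\psi$ differ. The resulting graph is connected, since summing (10) over a component that misses $\{0\}$ would give zero on the left. Choose a spanning tree of it.

Fix the tree and the weak ordering of the values $\psi_C$. Eliminating leaves in (10) expresses the $m$ factors on the tree as smooth functions of $\psi$ and the other factors. If two cells have the same value, $\psi$ ranges over a set of dimension at most $m-1$, so the factors lie in a null set. There are finitely many trees and orderings. This proves the claim, and statement 1 follows.

For statement 2, shift $T$ to $0$ and take $\alpha\lambda_p\ge2\delta$. Below, $t>0$ is small and $K,c>0$ denote constants independent of $\alpha$ and $\beta$. Put

$$\theta=(t^\nu/\alpha)^{1/p},\qquad v_i=-\theta\,\psi_i\,\mathrm{sig}^{1/p}(\mu_1),\qquad L(u)=\sum_ea_e\,\mathrm{sig}^p(u_e)b_e .$$

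By (10), $\alpha L(v)=-t^\nu\mathbf 1\otimes\mu_1$. As in (9), while $0<V\le1$ we have

$$\dot V\le-\tfrac12\alpha\lambda_pV^p+2\sqrt N\|\mu_1\|t^\nu ,$$

so $\|u\|\le K\theta$. The term $F$ and the terms of power $q$ in (4) are therefore $o(t^\nu)$. For $w=u-v$ this gives

$$\dot w=-\alpha\big(L(u)-L(v)\big)-\dot v+o(t^\nu).$$

Here $\|\dot v\|\le K\alpha^{-1/p}t^\nu$, because $\nu/p-1\ge\nu$. Also $w^T(L(u)-L(v))\ge c\,\theta^{p-1}\|w\|^2$, because $\|u\|,\|v\|\le K\theta$. Thus, wherever $w\ne0$,

$$\tfrac{d}{dt}\|w\|\le t^\nu\big(K\alpha^{-1/p}-c\|w\|/\theta\big).$$

Since $\theta$ increases and $w(0)=0$, we get $\|w\|\le(K/c)\alpha^{-1/p}\theta$. For $i,j$ in different cells, $\|v_i-v_j\|$ is a fixed positive multiple of $\theta$. Hence $u_i\ne u_j$ when $\alpha$ is large. ∎

### B. Necessity of connected clusters for $p>\nu/(\nu+1)$

**Theorem 3.** Let Assumption 1 hold, let $p>\nu/(\nu+1)$, and let $\alpha,\beta>0$ be arbitrary. For almost every initial state, the following holds at every rational $t>0$ and for every coordinate $l$. The partition of $\{0,\dots,N\}$ into level sets of $i\mapsto x_i^l(t)$ is equitable and connected. If $\mu^l\not\equiv0$, it has $\{0\}$ as a cell.

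*Proof.* It suffices to treat initial states in a ball and times in a bounded interval. Fix $R$ large enough for these solutions on a slightly longer interval.

**Step 1: sticky links.** Given a solution, call a link $e$ *sticky at $t$* if $|u_e|^{p-1}$ is not integrable on any neighbourhood of $t$ in $[0,\infty)$. Let $\sigma(t)$ be the pattern whose cells, in each coordinate, are the connected components formed by the sticky links. A sticky link vanishes at $t$, so $u(t)\in S_{\sigma(t)}$. Every sufficiently small interval around $t$ is $\sigma(t)$-short.

Call $t$ *regular* if $\sigma(t)$ is balanced. Discard the null set of initial states with a vanishing link. Then $S_{\sigma(0)}=\mathbb R^{nN}$, and $0$ is regular. Lemma 3 gives the following property.

> (P) If $u(t)\in S_\tau$ for a balanced pattern $\tau$, then all internal links of $\tau$ vanish on $[t,\infty)$, and so are sticky at every $t'\ge t$.

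So if $t$ is regular, then $S_{\sigma(t')}\subseteq S_{\sigma(t)}$ for all $t'\ge t$. A link that is not sticky at $t$ is not sticky at nearby times. Hence equality holds on a right neighbourhood of $t$.

**Step 2: regular solutions avoid null sets.** Let $t>0$ be rational and let $E$ be null in $S_\sigma$. Consider the initial states for which all of $[0,t]$ is regular, $\sigma(t)=\sigma$ and $u(t)\in E$. We claim that they form a null set.

For such a solution, $S_{\sigma(\cdot)}$ is nonincreasing and right-continuous on $[0,t]$, so it has finitely many jumps. There are rational times $0=t_0<\dots<t_m=t$ such that each $[t_{j-1},t_j]$ is $\sigma(t_j)$-short. To find them, enclose each jump in a small interval with rational ends. On each remaining compact interval the pattern is constant and its $\ell_\sigma(u)$ is integrable, so a fine subdivision works.

There are countably many choices of the times $t_j$ and the patterns $\sigma_j=\sigma(t_j)$. Fix one and put $E_m=E$. If $E_j$ is null in $S_{\sigma_j}$, then $\{t_j\}\times E_j$ is thin. By Lemma 4, $u(t_j)\in E_j$ forces $u(t_{j-1})$ into a set $E_{j-1}$ that is null in $S_{\sigma_{j-1}}$. Backward induction proves the claim.

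**Step 3: irregular times lead to thin sets.** Let $\sigma$ be unbalanced and let $d=\dim S_\sigma$. We construct a thin set $Z_\sigma\subset\mathbb R\times S_\sigma$, independent of the solution, with the following property. If $\sigma(t^*)=\sigma$ and $t^*>0$, then $(t_1,u(t_1))\in Z_\sigma$ for $t_1=t^*$ or for a sequence of times $t_1\downarrow t^*$.

With $\Pi$ the orthogonal projection onto $S_\sigma$, put

$$\xi=(t^*,u(t^*)),\qquad z=\Pi u,\qquad y=u-z,\qquad h_e(t)=X_e(t,z(t)).$$

In this step "sticky" means sticky at $t^*$. The symbol $\asymp$ means that a ratio stays between two positive constants near $t^*$.

The sticky links connect each cell. Hence $\|y\|\asymp\max_{e\text{ sticky}}|u_e|$. Moreover, at least one sticky link is unbalanced, since otherwise (a)–(c) would extend along sticky paths to all internal links.

If $X_e(\xi)\ne0$, then $|u_e|^{p-1}$ is integrable near $t^*$. So $X_e(\xi)=0$ for every sticky link, and therefore

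$$X_e(\xi)=0\quad\text{for every link internal to }\sigma.\tag{11}$$

The hypothesis on $p$ is used only in the next statement.

> (Q) There is no $r\in(0,\nu]$ such that $h_e=O(|t-t^*|^r)$ for all sticky $e$, while $|h_e|\asymp|t-t^*|^r$ for one of them.

Suppose such an $r$ exists. Then $(1+r)(1-p)<1$. Since $X$ is locally $p$-Hölder in $u$, we have $\dot u_e=h_e+O(\|y\|^p)$. So $Y(\theta)=\max_{|t-t^*|\le\theta}\|y(t)\|$ satisfies

$$Y\le K\theta^{1+r}+K\theta Y^p .$$

It follows that $Y=O(\theta^{1+r}+\theta^{1/(1-p)})=O(\theta^{1+r})$. Since $p(1+r)>r$, we get $\|y\|^p=o(|t-t^*|^r)$.

For the distinguished link, $h_e$ has constant sign on each side of $t^*$. Integration gives $|u_e|\asymp|t-t^*|^{1+r}$. Then $|u_e|^{p-1}$ is integrable near $t^*$, which contradicts stickiness. This proves (Q).

Now let $\tau$ be the pattern formed by the components of *all* links that vanish at $u(t^*)$. Then $u(t^*)\in S_\tau^\circ$ and $S_\tau\subseteq S_\sigma$. There are three cases.

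*Case 1: $\dim S_\tau\le d-2$.* The set $\mathbb R\times S_\tau$ is thin and contains $\xi$. Include it in $Z_\sigma$.

*Case 2: $\dim S_\tau=d-1$.* Here $\tau$ arises by merging two cells $C_1,C_2$ of one partition $\sigma^k$. For each internal link of $\tau$ that is unbalanced for $\tau$, include in $Z_\sigma$ the zero set of $X_e$ in $(0,\infty)\times S_\tau^\circ$. This ambient set has dimension $d$, so these zero sets are thin by Lemma 3.

Suppose $\xi$ lies in none of them. By (11), every link internal to $\sigma$ is then balanced for $\tau$. Let $\zeta=z_{C_1}^k-z_{C_2}^k$. Again by (11), each link between $C_1$ and $C_2$ in coordinate $k$ has $X_e(\xi)=\pm\dot\zeta(t^*)$. If $\dot\zeta(t^*)=0$, these links are also balanced for $\tau$. Then $\tau$ is balanced, and (P) contradicts $\tau\ne\sigma$. Hence $|\zeta|\asymp|t-t^*|$.

A sticky link that is balanced for $\sigma$ has $h_e\equiv0$. Now let $e=(i,j,l)$, in the cell $C$, be sticky and unbalanced for $\sigma$. Since it is balanced for $\tau$, formula (6) leaves three possibilities.

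- If $l\ne k$, only (a) can fail. Then $\partial_kf^l\ne0$, and one of $i,j$ lies in $C_1$ and the other in $C_2$. Only the bracket in (6) survives. Among the coordinates on which $f^l$ depends, its two arguments differ only in the $k$-th, by $\pm\zeta$. So $|h_e|\asymp|\zeta|$.
- If $l=k$ and $C\in\{C_1,C_2\}$, only (b) can fail, and $h_e=c\,\phi(\zeta)$ with $c\ne0$. So $|h_e|\asymp|\zeta|^p$.
- If $l=k$ and $C\notin\{C_1,C_2\}$, only (b) can fail, and $h_e=c\,[\phi(z_{C_1}^k-z_C^k)-\phi(z_{C_2}^k-z_C^k)]$ with $c\ne0$. The cell $C$ is adjacent to $C_1\cup C_2$, so both arguments are nonzero at $t^*$. So $|h_e|\asymp|\zeta|$.

At least one such link exists. This contradicts (Q) with $r=p$ or $r=1$. Hence $\xi\in Z_\sigma$.

*Case 3: $\tau=\sigma$.* Suppose first that all internal links satisfy (a) and (b). Each unbalanced sticky link then has $h_e=-\mu^l$. By (11), this function vanishes at $t^*$, with multiplicity at most $\nu$. The smallest such multiplicity contradicts (Q).

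So some internal link $e_0$ violates (a) or (b). Choose it depending only on $\sigma$. By Lemma 3,

$$H=\{(t,z)\in(0,\infty)\times S_\sigma^\circ:\ X_{e_0}(t,z)=0\}$$

is an analytic manifold of dimension $d$, and its time slices are thin. Define

$$X_e'=\partial_tX_e+(\nabla_zX_e)^T\Pi X,\qquad\Sigma=\{(t,z)\in H:\ X_e=X_e'=0\text{ for all internal }e\}.$$

The functions $h_e$ are $C^1$ near $t^*$, with $h_e(t^*)=0$ and $\dot h_e(t^*)=X_e'(\xi)$. By (Q) with $r=1$, these derivatives vanish for all sticky links, and hence for all internal links. Thus $\xi\in\Sigma$.

The manifold $H$ has countably many components. On a component not contained in $\Sigma$, the set $\Sigma$ lies in the zero set of a nonzero analytic function, so it is thin there. Include these parts of $\Sigma$ in $Z_\sigma$, together with all rational time slices of $H$.

It remains to consider $\xi$ in a component contained in $\Sigma$. On that component $X\in S_\sigma$ and $X_{e_0}'=0$, so the field $(1,X)$ is tangent to it. By forward uniqueness, the solution stays in $H$ for some time after $t^*$. It therefore meets rational slices arbitrarily close to $t^*$. This completes Step 3.

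**Step 4: conclusion.** Suppose a solution has an irregular time. By Step 1 it has a first one, $t^*>0$. Let $\sigma=\sigma(t^*)$. By Step 3 there are a rational $t_0\in(0,t^*)$ and a time $t_1\ge t^*$ such that $[t_0,t_1]$ is $\sigma$-short and $(t_1,u(t_1))\in Z_\sigma$. Also $S_{\sigma(t_0)}\supseteq S_\sigma$, by Step 1.

By Lemma 4, $u(t_0)$ lies in a null subset of $S_{\sigma(t_0)}$ that depends only on $t_0$, $\sigma(t_0)$ and $\sigma$. There are countably many such triples. By Step 2, almost every solution is therefore regular at all times.

Finally, apply Step 2 to the set of $z\in S_\sigma$ for which two different cells of some $\sigma^l$ carry the same value. This set is a finite union of proper subspaces. So for almost every initial state, the level sets at each rational $t>0$ are exactly the cells of $\sigma^l(t)$. They are connected by construction. Conditions (b) and (c) give the remaining assertions. ∎

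We can now answer the question of the introduction.

**Corollary 1** (Critical exponent). Let $f$ be as in Assumption 1, and let $\mu(t)=g(t)\mu_0$ with $\mu_0\ne0$. Suppose $g\not\equiv0$ is analytic and periodic and has zeros, the largest multiplicity being $\nu$. Let $\mathcal P$ be a maximal cluster partition. There are gains $\alpha,\beta$ for which $\mathcal P$ synchronizes in fixed time if and only if

$$p\le\frac{\nu}{\nu+1}\qquad\text{or}\qquad\text{every cluster of }\mathcal P\text{ is connected.}$$

If both conditions fail, then for all gains almost no solution ever reaches $S_{\mathcal P}$.

*Proof.* If $\mathcal P$ is connected, use Lemma 2. If $p\le\nu/(\nu+1)$, use Theorem 1 with large gains, taking for $T$ a positive zero of $g$ of multiplicity $\nu$.

Let $p>\nu/(\nu+1)$, and suppose that a solution outside the null set of Theorem 3 reaches $S_{\mathcal P}$. Choose $l$ with $\mu_0^l\ne0$. At a later rational time, the level sets of coordinate $l$ form a connected cluster partition at least as coarse as $\mathcal P$. By maximality it equals $\mathcal P$, so $\mathcal P$ is connected. ∎

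**Remark 2.** Maximality excludes the trivial case in which disconnected clusters synchronize as parts of a larger connected cluster. By Theorem 2, it holds for almost all rescalings of the inter-cluster weights.

### C. Complete synchronization with $\mu=0$

Theorem 3 also describes the order in which nodes merge under the original protocol of [1, Sec. III-B], in the form (1). Define

$$T_{ij}=\inf\{t\ge0:\ x_i\equiv x_j\text{ on }[t,\infty)\}\in[0,\infty],$$

and let $T^*=\max_iT_{i0}$ be the settling time.

**Corollary 2** (Order of arrival). Let $\mu\equiv0$, let $f$ be as in Assumption 1, and let $p>1/2$. For all gains the following hold.

1. For almost every initial state, $T_{10}=\dots=T_{N0}=T^*$.
2. For distinct $i,j\ge1$, we have $T_{ij}<T^*$ on a set of initial states of positive measure if and only if $i,j$ share a cluster of some connected cluster partition.
3. If only one node is pinned and the graph has no triangle, then for almost every initial state $T_{ij}=T^*$ for all $i\ne j$.

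*Proof.* Apply Theorem 3 with $\nu=1$. Suppose the cell of $0$ in an equitable partition contains other nodes. Since $a_{0D}=0$, these nodes have no edges to other cells. By connectivity, the partition has only one cell. So at a rational time each level partition is either trivial or a connected cluster partition.

In particular, if one node is at the target at a rational time, all nodes are. This gives statement 1.

If $T_{ij}<T^*$, take a rational time between them. Then $u\neq0$ at that time, so some level partition is nontrivial, and $i,j$ share one of its cells.

Conversely, let $i,j$ share a cluster of a connected cluster partition $\mathcal P$, and take $z\in S_{\mathcal P}\setminus\{0\}$. By Lemma 2, solutions starting close enough to $z$ reach $S_{\mathcal P}$ in an arbitrarily short time, hence before they can reach $0$. This proves statement 2.

With one pinned node, that node is a cluster by itself in every cluster partition. If a connected cluster partition has a larger cluster, then some larger cluster $C$ is adjacent to a singleton cluster $\{k\}$. By equitability, all nodes of $C$ are adjacent to $k$. An edge inside $C$ then completes a triangle. So statement 3 follows from statements 1 and 2. ∎

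## IV. Examples

Both examples have $n=1$ and $f=0$, and both can be checked by hand.

**Example 1** (Three clusters, one controller, no edges inside clusters). Take the path $4-2-1-3-5$ with unit weights. Pin only node $1$, with $a_{10}=1$, and let $s(t)=\cos t$. The clusters $\{1\}$, $\{2,3\}$, $\{4,5\}$ form a maximal cluster partition. We may take $\nu=1$, $T=\pi$ and $M=\sqrt5$.

Every node is within three edges of the target, so Hölder's inequality gives $\lambda_r\ge3^{-r}5^{-(1+r)/2}$. Use the parameters of the main simulation in [1], namely $p=0.5$, $q=2$, $\alpha=30$ and $\beta=130$. Then

$$\bar\alpha>5.17>\sqrt{8M}\approx4.23,\qquad\bar\beta>1.29,\qquad\frac4{\bar\alpha}+\frac1{\bar\beta}<1.56<\pi .$$

By Theorem 1, *every* solution satisfies $x_2=x_3$ and $x_4=x_5$ for $t\ge\pi$. Now change $p$ to $0.51$. By Corollary 1, *almost no* solution ever satisfies these equalities, however large the gains are.

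**Example 2** (The exponent in Corollary 2 is sharp). Let $s\equiv0$. Take the star with $a_{10}=a_{14}=1$ and $a_{12}=a_{13}=K$. For $p>1/2$, Corollary 2 gives $T_{23}=T^*$ almost everywhere. Now let $p\le1/2$. Put $\gamma=\phi(1)\phi'(1)$, and if $p=1/2$ assume $K^2\alpha^2\ge16\gamma$.

Define $y_i=x_i-x_1$ for $i=2,3$, and $w=\phi(x_4-x_1)-\phi(x_1)$. Then

$$\dot y_i=-K\phi(y_i)-K\big(\phi(y_2)+\phi(y_3)\big)-w .$$

At $x^*=(1,1,1,2)$ we have $w=0$ and $\dot w=-\gamma$. So $-2\gamma\le\dot w\le-\gamma/2$ in a neighbourhood of $x^*$. Consider the nonempty open set of initial states close enough to $x^*$ with

$$w>0,\qquad\max(|y_2|,|y_3|)<\rho:=\big(2w/(K\alpha)\big)^{1/p}.$$

Then $w$ decreases to zero at a time $t_1\le2w(0)/\gamma$, while the state is still in that neighbourhood. Before $t_1$,

$$\dot\rho\ge-\frac{2\gamma}p\Big(\frac2{K\alpha}\Big)^{1/p}w^{1/p-1}\ge-w .$$

The last inequality holds for $p<1/2$ because $w$ is small, and for $p=1/2$ by the choice of $K$.

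If $|y_i|=\max(|y_2|,|y_3|)=\rho$ at some time before $t_1$, then

$$\tfrac d{dt}|y_i|\le-K\phi(\rho)+w<-w\le\dot\rho .$$

So $|y_2|,|y_3|\le\rho$ up to $t_1$, and $x_2(t_1)=x_3(t_1)=x_1(t_1)\ne0$. Since $\{0\},\{1\},\{2,3\},\{4\}$ is a cluster partition, $x_2=x_3$ from then on. Thus the nonadjacent nodes $2$ and $3$ satisfy $T_{23}<T^*$ on an open set. Statements 2 and 3 of Corollary 2 therefore fail for every $p\le1/2$.

## V. Conclusion

In the usual Lyapunov criteria, the exponent $p\in(0,1)$ changes only the required gains and the bound on the settling time. For the undirected networks studied here, under Assumption 1, it also decides which clusters can form exactly. Above the critical value, almost every solution merges nodes only along connected equitable partitions. At or below it, a zero of the target's input of sufficient multiplicity lets one controller with large gains synchronize every cluster partition in fixed time.

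Three problems remain open:

1. classifying the pairs that merge early when $\mu=0$ and $p\le1/2$;
2. extending Theorem 3 to directed graphs and to different graphs for the two powers;
3. treating the signed inter-cluster couplings of [1, Sec. III-A], for which the monotonicity in (5) is lost.

## References

[1] X. Liu and T. Chen, "Fixed-time cluster synchronization for complex networks via pinning control," arXiv:1509.03350, 2015.

[2] T. Chen, X. Liu and W. Lu, "Pinning complex networks by a single controller," *IEEE Trans. Circuits Syst. I*, vol. 54, 2007.

[3] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[4] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

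[6] W. Lu, X. Liu and T. Chen, "A note on finite-time and fixed-time stability," *Neural Networks*, vol. 81, 2016.

[7] X. Liu and T. Chen, "Finite-time and fixed-time cluster synchronization with or without pinning control," *IEEE Trans. Cybern.*, vol. 48, 2018.

[8] X. Zhang, W. Zhou, H. R. Karimi and Y. Sun, "Finite- and fixed-time cluster synchronization of nonlinearly coupled delayed neural networks via pinning control," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, 2021.

[9] S. Jiang, Y. Qi, S. Cai and X. Lu, "Light fixed-time control for cluster synchronization of complex networks," *Neurocomputing*, vol. 424, pp. 63–70, 2021.

[10] J. Park, D. Poyato and J. Soler, "Filippov trajectories and clustering in the Kuramoto model with singular couplings," arXiv:1809.04307, 2018.

[11] W. Lu, B. Liu and T. Chen, "Cluster synchronization in networks of coupled nonidentical dynamical systems," *Chaos*, vol. 20, 013120, 2010.

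[12] L. M. Pecora, F. Sorrentino, A. M. Hagerstrom, T. E. Murphy and R. Roy, "Cluster synchronization and isolated desynchronization in complex networks with symmetries," *Nature Commun.*, vol. 5, 4079, 2014.

[13] M. T. Schaub, N. O'Clery, Y. N. Billeh, J.-C. Delvenne, R. Lambiotte and M. Barahona, "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, vol. 26, 094821, 2016.

[14] J. A. Moreno and M. Osorio, "Strict Lyapunov functions for the super-twisting algorithm," *IEEE Trans. Autom. Control*, vol. 57, 2012.
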